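\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator{\Top}{top}

\title{Optimal Online Matroid Double Auctions\\ with Strong Budget Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matroid double auction, each seller owns one of several identical items, and the buyers who are served must be independent in a matroid. We study the online version, in which the sellers come first and the buyers follow in adversarial order, with independent values from known distributions. Braun and Kesselheim obtained half of the optimal welfare in this model with weak budget balance. With strong budget balance they obtained one third, in an order chosen by the mechanism. They asked whether the advantages of the two mechanisms can be combined.

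We show that they can. For independent sellers with known distributions, we give a deterministic, dominant-strategy truthful and individually rational mechanism in which each buyer pays exactly what her seller receives. It is $1/2$-competitive even if the adversary sees all values before ordering the buyers. No online mechanism has a better ratio.

A second, randomized mechanism has the same incentive and budget properties. It makes at most one offer to each agent and uses no information about the sellers except their number. It is $1/2$-competitive for every vector of seller values, against an adversary who sees a buyer's value only once she arrives.
\end{abstract}

\section{Introduction}

A mechanism for a two-sided market has to obtain its items from strategic sellers before it can allocate them to strategic buyers. One asks that truthful behavior is a dominant strategy (DSIC), that nobody loses by participating (IR), and that the mechanism needs no subsidy. By the theorem of Myerson and Satterthwaite \cite{MS83}, these requirements rule out optimal welfare, so the goal is to approximate it. The most demanding of the usual budget conditions is \emph{direct-trade strong budget balance} (DSBB): the outcome consists of bilateral trades, and in each of them the seller receives exactly what the buyer pays. Its weak form (DWBB) lets the mechanism keep part of each payment.

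Braun and Kesselheim \cite{BK21} approached \emph{matroid double auctions} through prophet inequalities. Their main results are a DSBB mechanism with ratio $1/3$, which chooses the trading order itself, and a DWBB mechanism with ratio $1/2$, which lets the buyers arrive online. They left open whether a strongly budget-balanced mechanism can reach $1/2$, and whether it can do so online. We answer both questions affirmatively.

\subsection{From One Seller to Many}

Suppose that there is a single seller, with value $s$. Choose the price $t$ that equals the buyers' total expected excess $\sum_i\E[(v_i-t)^+]$. The expected optimum is at most $\max\{s,t\}+t$. If the seller refuses the price, the welfare is $s>t$. If she accepts, the classical prophet argument \cite{SC84} gives expected welfare at least $t$. Either way we obtain half of the optimum.

Two difficulties appear with several sellers. First, the matroid calls for different prices for different buyers. Under DSBB these are also the sellers' prices, and a seller must have no reason to wait for a better one. Second, the optimum may serve a buyer from a different seller than we do. One item then has to pay for three quantities: its price, the buyers' excess above that price, and the value of its seller. A direct charging argument therefore loses a factor of three.

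\subsection{Our Results}

In all results, the sellers precede the buyers. The buyers' values are independent of each other and of the sellers' values, and have known distributions with finite means. All our mechanisms are DSBB, DSIC and IR, and have ratio $1/2$, which is optimal for online arrival.

Theorem~\ref{thm:clock} uses the assumptions of \cite{BK21}: the sellers are independent with known distributions, and a seller may receive several non-increasing offers. It improves on both matroid theorems of that paper. The mechanism is deterministic and withstands an \emph{almighty} adversary, who orders the buyers after seeing all values.

Theorem~\ref{thm:oneshot} removes the sellers' distributions and the repeated offers. The sellers arrive in adversarial order, only their number is known, and every agent sees at most one price. The guarantee holds for each vector of seller values. This mechanism is randomized and is truthful for every outcome of its coins. Its adversary is \emph{adaptive}, as in \cite{BK21}. Theorem~\ref{thm:derand} makes it deterministic when the sellers come in a fixed order and their joint distribution, which may be correlated, is known.

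\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|l|l|l|c|}
\hline
 & Budget & Ratio & Buyer order & Seller prior & Offers per seller & Determ.\\
\hline
\cite[Thm.~1]{BK21} & DSBB & $1/3$ & own choice & independent & several & yes\\
\cite[Thm.~2]{BK21} & DWBB & $1/2$ & adaptive & independent & several & yes\\
\hline
Theorem~\ref{thm:clock} & DSBB & $1/2$ & almighty & independent & several & yes\\
Theorem~\ref{thm:oneshot} & DSBB & $1/2$ & adaptive & none & at most one & no\\
Theorem~\ref{thm:derand} & DSBB & $1/2$ & adaptive & any, known & at most one & yes\\
\hline
\end{tabular}
\caption{DSIC and IR mechanisms for matroid double auctions.}
\end{table}

We make no claim about running time. We also do not claim that $1/2$ is optimal when the mechanism controls the buyers' order.

\subsection{Our Techniques}

We settle the seller side before the first buyer arrives. The matroid is cut into levels with non-increasing prices, and each level has one \emph{slot} per unit of rank. Sellers are committed to slots from the most expensive downwards, and a committed seller trades only at the price of her slot. This gives DSBB and truthfulness. It also means that refusals leave only the cheapest slots empty, so the values of the refusing sellers cover what is lost there.

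It remains to pay for the values of the sellers who do sell. The first mechanism adds their conditional means to the buyers' excess when it balances a price. The second mechanism cannot compute these means. It chooses each price so that, for every possible average seller value, some rule for selling at that price is good enough. A lottery over two such rules then works for all averages at once. The main technical step is to find prices with this property that are also non-increasing from level to level.

\subsection{Paper Organization}

Section~\ref{sec:prelim} gives the model and a bound on the optimum that both mechanisms use. Sections~\ref{sec:clock} and~\ref{sec:oneshot} present the two mechanisms, and Section~\ref{sec:conclusion} lists open problems. Appendix~\ref{app:rule} constructs the selling rules of the second mechanism.

\subsection{Related Work}

Colini-Baldeschi et al.\ \cite{CKLT16} gave a strongly budget-balanced $1/16$-approximation for matroid double auctions. D\"utting et al.\ \cite{DFLLR21} obtained $1/(3+\sqrt3)$ from samples. Direct-trade budget balance is due to \cite{CGKLRT20}. The closest work is \cite{BK21}. We take from it the split of welfare into base value and surplus, the use of non-increasing offers to sellers, and the idea that a seller who keeps her item can pay for a lost buyer. The seller phase of Section~\ref{sec:clock} is a descending clock in the sense of Milgrom and Segal \cite{MS20}.

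With one buyer and one seller, ratios above $1/2$ are possible \cite{BD21}, also when only the buyer's distribution is known \cite{LRW23}. See \cite{LSD26} for the exact fixed-price guarantee and \cite{LQW26} for second-best welfare in offline matching markets. Online markets in which an intermediary holds inventory are studied, for example, in \cite{GKL17}.

Kleinberg and Weinberg \cite{KW12} proved the one-sided matroid prophet inequality with ratio $1/2$. Greedy selection in a chain of minors appears in the contention resolution schemes of Feldman, Svensson and Zenklusen \cite{FSZ21}. Kalantarzadeh and Pashkovich \cite{KP26} reached $1/2$ with one fixed threshold per minor, and Abdi, Banihashem, Hajiaghayi and Mittal \cite{ABHM26} did so against an almighty adversary. The procedure that extracts and contracts a set whose excess balances its rank comes from these two papers. The argument about buyers who are served in every order, used in Lemma~\ref{lem:clockapprox}, comes from \cite{ABHM26}. Neither paper has sellers, and we prove the variants that we need.

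\section{Preliminaries}\label{sec:prelim}

There is a finite set $B$ of unit-demand buyers and a set $S$ of $k\ge1$ sellers, each owning one of $k$ identical items. Agent $i$ has a private value $v_i\ge0$ for holding an item. The buyers who receive items must be independent in a known matroid on $B$. The welfare of an outcome is the total value of the buyers and sellers who hold items, and $\OPT(\vv)$ is the largest feasible welfare. For a vector $z$ we write $z(X)=\sum_{i\in X}z_i$.

The buyers' values $\vv_B$ are mutually independent and independent of the sellers' values $\vv_S$. Their distributions are known, have finite means, and may have atoms. The \emph{excess} at price $t$ is
\[
e_i(t)=\E[(v_i-t)^+],\qquad e(X,t)=\sum_{i\in X}e_i(t).
\]
It is continuous and non-increasing in $t$.

We truncate the matroid to rank at most $k$. We also delete loops and buyers whose value is almost surely zero; they never get an offer. This does not change the expected optimum. We assume that some buyer remains, since otherwise not trading is optimal.

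Let $r$ be the rank function, let $R=r(B)\le k$, and put $r(X|F)=r(X\cup F)-r(F)$. A set $F$ is a \emph{flat} if $r(\{i\}|F)=1$ for all $i\notin F$. For $F\subseteq F'$, the minor $[F,F']$ has ground set $F'\setminus F$ and rank function $r(\cdot|F)$. If we choose an independent set in each minor between consecutive members of a chain, their union is independent, by submodularity of $r$. This is why all our allocations are feasible.

\subsection*{Mechanisms and their properties}

Utilities are quasi-linear. A mechanism is DSIC if truthful reporting maximizes each agent's utility whatever the others report. It is IR if no truthful agent ends up worse off than with her endowment. It is DSBB if each traded item moves once, from its seller to a buyer, who pays that seller, and there are no other payments. We require these properties for every arrival order and every outcome of the mechanism's coins.

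We describe mechanisms by offers, which are answered according to the agents' reports. A seller accepts a price $t$ if $v_j\le t$. As in \cite{BK21}, she thereby agrees to sell at $t$, and she keeps her item if no buyer is found.

The buyers arrive one at a time after the sellers, and each buyer's trade is decided on her arrival. An \emph{adaptive} adversary chooses each next agent knowing the sellers' values, the coins tossed so far, and the values of earlier buyers. An \emph{almighty} adversary knows all values in advance. A mechanism with welfare $\ALG$ is $\alpha$-competitive if $\E[\ALG]\ge\alpha\,\E[\OPT]$ against every adversary of the stated type.

\subsection*{Ladders}

A \emph{ladder} is a chain of flats $\emptyset=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_q=B$ with prices $t_1\ge\dots\ge t_q>0$. \emph{Level} $a$ has the buyers $U_a=F_a\setminus F_{a-1}$ and $d_a=r(U_a|F_{a-1})$ slots of price $t_a$. We number the slots level by level, so that their prices are $p_1\ge\dots\ge p_R$.

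A \emph{filling} commits a set $C$ of $m\le R$ sellers to the slots $1,\dots,m$. Let $C_a$ be the sellers committed to level $a$, and let $m_a=|C_a|$. The filling is \emph{regular} for $\vv_S$ if $m=R$, or if $v_j\ge p_{m+1}$ for all $j\in S\setminus C$.

\begin{lemma}\label{lem:opt}
Fix $\vv_S$, a ladder and a regular filling. Then
\begin{align}
v(S\setminus C)&\ge\sum_a t_a(d_a-m_a),\label{eq:refuse}\\
\E_{\vv_B}[\OPT(\vv)]&\le v(S)+\sum_a\bigl(t_am_a+e(U_a,t_a)\bigr).\label{eq:opt}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:refuse} is trivial if $m=R$. Otherwise there are $k-m\ge R-m$ sellers outside $C$, and each has value at least the price of any empty slot.

For \eqref{eq:opt}, let $I$ be the set of buyers served by an optimal allocation, listed by level. Since $|I\cap F_a|\le r(F_a)$ for every $a$, the level of the $\ell$-th buyer has price at most $p_\ell$. Hence
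\[
v(I)\le\sum_{\ell\le|I|}p_\ell+\sum_a\sum_{i\in U_a}(v_i-t_a)^+ .
\]
If $|I|>m$, then at least $|I|-m$ sellers outside $C$ give up their items. In all cases, regularity shows that the sellers retain value at most $v(S)-\sum_{m<\ell\le|I|}p_\ell$. Add the two bounds and take expectations.
\end{proof}

\section{Matroid Double Auctions with Strong Budget Balance and Online Arrival}\label{sec:clock}

In this section the sellers' values are independent, with known distributions and finite means.

\subsection*{The Mechanism}

Algorithm~\ref{alg:clock} builds a ladder and fills it at the same time. It maintains a price $t$, the flat $F$ of buyers who already have a level, and the set $T$ of sellers who have neither refused nor been committed. The price falls until some set of buyers is balanced, as measured by the function $\Phi$ below. The mechanism then tries to recruit sellers for that set. Ties are broken by a fixed rule.

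\begin{algorithm}[h]
\DontPrintSemicolon
$F\gets\emptyset$;\quad $T\gets S$;\quad $t\gets\infty$\;
\While{$F\ne B$}{
 $t\gets$ the largest $t'\le t$ with $\Phi(X,t')\ge0$ for some nonempty $X\subseteq B\setminus F$\;
 $U\gets$ an inclusion-maximal subset of $B\setminus F$ with $\Phi(U,t)\ge0$\;
 $J\gets$ the $\min\{r(U|F),|T|\}$ sellers in $T$ with the largest $s_j(t)$\;
 offer the price $t$ to every seller in $J$\;
 \eIf{some of them refuse}{remove the refusing sellers from $T$\;}
 {make $U$ the next level, with price $t$, and commit $J$ to it\;
  $F\gets F\cup U$;\quad $T\gets T\setminus J$\;}
}
$A_a\gets\emptyset$ for every level $a$\;
\For{each arriving buyer $i$, with $i\in U_a$}{
 \If{$|A_a|<m_a$, $A_a\cup\{i\}$ is independent in $[F_{a-1},F_a]$, and $v_i\ge t_a$}{
  $i$ buys at price $t_a$ from the lowest-indexed seller in $C_a$ who has not yet sold\;
  $A_a\gets A_a\cup\{i\}$\;}
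}
\caption{Descending offers to sellers, fixed prices for buyers}\label{alg:clock}
\end{algorithm}

\subsection*{The Pricing}

Let $s_j(t)=\E[v_j\mid v_j\le t]$, with $s_j(t)=t$ if $\Pr[v_j\le t]=0$. This function is non-negative, non-decreasing, right-continuous, and at most $\E[v_j]$. Let $\Top_T(d,t)$ be the sum of the $\min\{d,|T|\}$ largest numbers $s_j(t)$ with $j\in T$. For the current $F$ and $T$, and for $X\subseteq B\setminus F$, define
\[
\Phi(X,t)=e(X,t)+\Top_T\bigl(r(X|F),t\bigr)-t\cdot r(X|F).
\]
Selling to a basis of $X$ blocks the excess of $X$ and takes items from $r(X|F)$ sellers. The inequality $\Phi(X,t)\le0$ says that the prices paid cover both losses.

\begin{lemma}\label{lem:clock}
In every round, the new price $t$ is well defined, positive and finite. It satisfies $\Phi(X,t)\le0$ for all $X\subseteq B\setminus F$, with equality for $X=U$. After at most $2k$ rounds, the mechanism has built a ladder and, under truthful answers, a regular filling.
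\end{lemma}

\begin{proof}
We use induction over the rounds. The invariant is that $F$ is a flat and that, after the first round, $\Phi(\cdot,t)\le0$ at the current price.

Each $\Phi(X,\cdot)$ is the sum of a continuous function and a non-decreasing right-continuous one. So $\phi=\max_{X\ne\emptyset}\Phi(X,\cdot)$ is right-continuous and upper semicontinuous. It is positive near zero, because $e_i(0)>0$. It is negative at large prices, because $r(X|F)\ge1$ for nonempty $X$. Thus the largest $t'\le t$ with $\phi(t')\ge0$ exists and is positive and finite. We have $\phi(t')=0$, by right-continuity if $t'<t$ and by the invariant if $t'=t$. From now on $t$ denotes the new price.

Adding to $U$ a buyer spanned by $F\cup U$ cannot decrease $\Phi$. By maximality, $F\cup U$ is a flat. If some seller refuses, then $T$ shrinks and $\Phi$ does not increase. Otherwise $J$, which consists of the top sellers, is committed. The new function then satisfies
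\[
\Phi_{\mathrm{new}}(X,t)=\Phi(U\cup X,t)-\Phi(U,t)\le0\qquad\text{for }X\subseteq B\setminus(F\cup U).
\]
This proves the invariant. There are at most $k$ rounds with a refusal and at most $R\le k$ other rounds.

If every level has $m_a=d_a$, the filling is regular. Otherwise let $a$ be the first level with $m_a<d_a$. When it was created, all of $T$ was committed to it. So later levels have no sellers, and every uncommitted seller refused a price of at least $t_a=p_{m+1}$.
\end{proof}

\subsection*{Properties of Our Mechanism}

\begin{theorem}\label{thm:clock}
Suppose that all values are independent, with known distributions and finite means, and that all sellers can be queried before the first buyer arrives. Then Algorithm~\ref{alg:clock} is deterministic, DSBB, DSIC and IR. It is $\frac12$-competitive when an almighty adversary orders the buyers.
\end{theorem}

The theorem follows from the next two lemmas.

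\begin{lemma}
Algorithm~\ref{alg:clock} is DSBB, DSIC and IR.
\end{lemma}

\begin{proof}
Every trade has a single price, which both parties have accepted. This gives DSBB and IR. A buyer faces at most one offer, and her report affects neither its price nor whether it is made.

Now fix a seller $j$ and all other reports, and consider the run in which $j$ accepts every offer. Any report of $j$ either reproduces this run or leads to a refusal, after which she keeps her item. If she does not sell in this run, she sells under no report. If she does, the price $t$ is the last and lowest one offered to her. She then sells at $t$ exactly when she reports at most $t$, so the truth is optimal.
\end{proof}

\begin{lemma}\label{lem:clockapprox}
Algorithm~\ref{alg:clock} satisfies $\E[\min_\pi\ALG(\vv,\pi)]\ge\frac12\E[\OPT(\vv)]$, where $\pi$ ranges over the orders of the buyers.
\end{lemma}

\begin{proof}
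Throughout, we condition on a sequence of seller answers that has positive probability. This fixes the ladder and the filling. The event restricts each seller's value to an interval, which is $[0,t_a]$ for $j\in C_a$. By independence, such a seller has conditional mean $s_j:=s_j(t_a)$. The buyers keep their distributions and remain independent of the sellers. Lemma~\ref{lem:clock} gives
\begin{equation}\label{eq:balance}
e(U_a,t_a)+s(C_a)=t_ad_a .
\end{equation}

Fix a level $a$ and write $F=F_{a-1}$, $U=U_a$ and $t=t_a$. Let $Q=\{i\in U:v_i\ge t\}$, and let $\overline Q$ be its span in the minor $[F,F_a]$.

\emph{Base value.} In every order, the level makes $\min\{m_a,r(Q|F)\}$ sales. So the set $D\subseteq C_a$ of sellers who sell depends only on $Q$. The buyers pay $t|D|$ in total.

\emph{Surplus.} Let $\mathcal E_i$ be the event that $Q\setminus\{i\}$ has rank less than $m_a$ in the minor and does not span $i$ there. On this event, buyer $i$ can buy in every order. The event is independent of $v_i$, and it holds whenever $|D|<m_a$ and $i\notin\overline Q$.

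\emph{Combination.} In every order, the agents in $U\cup C_a$ contribute welfare at least
\[
t|D|+\sum_{i\in U}(v_i-t)^+\one_{\mathcal E_i}+v(C_a\setminus D).
\]
This quantity does not depend on the order. Its expectation is at least
\begin{equation}\label{eq:bracket}
\E\Bigl[t|D|+\one_{|D|<m_a}\,e(U\setminus\overline Q,t)+s(C_a\setminus D)\Bigr].
\end{equation}
If $|D|=m_a$, the bracket equals $tm_a$. Otherwise $|D|=r(\overline Q|F)$. The inequality $\Phi(\overline Q,t)\le0$, from the round that created the level, then gives $t|D|\ge e(\overline Q,t)+s(D)$. By \eqref{eq:balance}, the bracket is at least $td_a\ge tm_a$. So \eqref{eq:bracket} is at least $tm_a$.

Put $L=\E[v(S\setminus C)]$. Uncommitted sellers keep their items, so $\E[\min_\pi\ALG]\ge L+\sum_at_am_a$. On the other hand, \eqref{eq:opt}, \eqref{eq:balance} and \eqref{eq:refuse} give
\[
\E[\OPT]\le L+\sum_a\bigl(s(C_a)+e(U_a,t_a)+t_am_a\bigr)=L+\sum_at_a(d_a+m_a)\le2L+2\sum_at_am_a .
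\]
Averaging over the sellers' answers completes the proof.
\end{proof}

\subsection*{Upper Bound on the Approximation Guarantee}

As observed in \cite{BK21}, the standard prophet instance shows that $1/2$ cannot be improved, even without incentive constraints. Take one seller of value zero. The first buyer has value $1$. The second has value $1/\varepsilon$ with probability $\varepsilon$ and value $0$ otherwise. Every online mechanism has expected welfare at most $1$, while $\E[\OPT]=2-\varepsilon$. This instance applies to all three of our theorems.

\section{Matroid Double Auctions with One Offer per Agent and No Seller Prior}\label{sec:oneshot}

Now the mechanism knows only the matroid, the buyers' distributions and $k$. The sellers have arbitrary values and arrive one at a time, before the buyers.

\subsection*{The Mechanism}

The ladder is computed in advance, and each arriving seller is offered the price of the first empty slot. Afterwards, each level serves its buyers by a selling rule. Consider a level $[F,F']$ with price $t$ and $\mu\ge1$ committed sellers. A \emph{selling rule} for it consists of
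\begin{itemize}
\item a chain of flats $F=H_0\subsetneq\dots\subsetneq H_w=F'$, whose \emph{cells} $K_b=H_b\setminus H_{b-1}$ have ranks $r_b=r(K_b|H_{b-1})$;
\item integer quotas $0\le c_b\le r_b$ with $\sum_bc_b=\mu$;
\item an admission set $Z_i\in\{\emptyset,\,(t,\infty),\,[t,\infty)\}$ for each buyer $i$ of the level.
\end{itemize}
An arriving buyer $i\in K_b$ is \emph{available} if fewer than $c_b$ buyers of her cell have bought, and these buyers together with $i$ are independent in $[H_{b-1},H_b]$. She buys at price $t$ if she is available and $v_i\in Z_i$. Thus $Z_i$ only determines whether she gets an offer and how indifference is resolved.

The rule has $\mu$ \emph{positions} $(b,\nu)$ with $1\le\nu\le c_b$, and one committed seller is placed on each. The $\nu$-th sale in cell $b$ is made by the seller on position $(b,\nu)$.

\begin{algorithm}[h]
\DontPrintSemicolon
compute the ladder described below;\quad $m\gets0$\;
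\For{each arriving seller $j$}{
 \If{$m<R$ and $v_j\le p_{m+1}$}{commit $j$ to slot $m+1$;\quad $m\gets m+1$\;}
}
\For{each level $a$ with $m_a\ge1$}{
 draw a selling rule from the lottery of Lemma~\ref{lem:lottery} with $\mu=m_a$\;
 place $C_a$ on its positions by an independent, uniformly random cyclic shift\;
}
\For{each arriving buyer $i$, with $i\in U_a$}{
 \lIf{$m_a\ge1$}{apply the selling rule of level $a$}
}
\caption{At most one offer per agent}\label{alg:oneshot}
\end{algorithm}

In every arrival order, cell $b$ makes $\min\{c_b,\,r(\{i\in K_b:v_i\in Z_i\}|H_{b-1})\}$ sales. So the set of positions that are used depends only on the rule and the buyers' values. For a rule $\sigma$, let $N(\sigma)$ be the expected number of sales. Let $W(\sigma)$ be the infimum, over adaptive adversaries, of the expected total value of the buyers served by $\sigma$.

\subsection*{The Pricing}

A non-negative vector $z$ \emph{fits} the minor $[G,G']$ if $z(X\setminus G)\le r(X)-r(G)$ for all $G\subseteq X\subseteq G'$. It \emph{spans} the minor if $z(G'\setminus X)\ge r(G')-r(X)$ for all such $X$. Our prices control both the buyers' demand and their excess. For $t>0$ put
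\[
x_i^{>}(t)=\Pr[v_i>t],\qquad x_i^{\ge}(t)=\Pr[v_i\ge t],\qquad y_i(t)=e_i(t)/t .
\]
Start with $F=\emptyset$. Given the flat $F\ne B$ formed by the previous levels, build the next level in three steps.

\begin{enumerate}
\item Let $t$ be the least positive price at which both $x^{>}(t)$ and $y(t)$ fit $[F,B]$. Put $y=y(t)$.
\item Choose $x$ on the segment from $x^{>}(t)$ to $x^{\ge}(t)$ such that $x$ fits $[F,B]$ and some nonempty $X\subseteq B\setminus F$ is \emph{tight}, meaning that $x(X)=r(X|F)$ or $y(X)=r(X|F)$.
\item Put $G=F$. For $z=x,y,x,y,\dots$, replace $G$ by an inclusion-maximal minimizer of $r(X)-z(X)$ over $G\subseteq X\subseteq B$. Stop when two consecutive steps leave $G$ unchanged. The new level is $[F,G]$, with price $t$.
\end{enumerate}
If an iteration of Step~3 enlarges $G$ to $G'$, we call $[G,G']$ a \emph{layer} of the level. The alternation is needed because contracting a set that is tight for one vector may destroy the fit of the other, which would force the next price upwards.

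\begin{lemma}\label{lem:ladder}
The construction is well defined and yields a ladder. Each level, with buyers $U$, rank $d$ and price $t$, satisfies $x(U)\le d$ and $e(U,t)\le td$. In each of its layers, one of $x$ and $y$ fits and the other spans.
\end{lemma}

\begin{proof}
The vectors $x^{>}(t)$ and $y(t)$ are non-increasing and right-continuous in $t$, and they tend to zero as $t\to\infty$. Also $y_i(t)\to\infty$ as $t\to0$. Since $F$ is a flat, the price in Step~1 exists.

If $y$ has a nonempty tight set, take $x=x^{>}(t)$. Otherwise, by continuity, $y(t')$ still fits for all $t'$ slightly below $t$, and so $x^{>}(t')$ does not. There are finitely many sets, and $x^{>}(t')\to x^{\ge}(t)$ as $t'\uparrow t$. Hence some nonempty $X$ has $\sum_{i\in X}x_i^{\ge}(t)\ge r(X|F)$. We take the first point of the segment at which a nonempty set is tight.

Every inclusion-maximal minimizer in Step~3 is a flat, because adding a spanned element does not increase $r(X)-z(X)$. If a step with $z$ leads from $G$ to $G'$, then minimality implies that $z$ spans $[G,G']$ and fits $[G',B]$. The other vector fits $[G,B]$, by the preceding step or, initially, by Step~1. This proves the claim about layers. The tight set from Step~2 ensures that one of the first two steps enlarges $G$.

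When Step~3 stops, both $x$ and $y$ fit $[G,B]$. Since $x^{>}(t)\le x$, the next price is at most $t$. Finally, $x(U)\le d$ and $y(U)\le d$ because both vectors fit $[F,B]$.
\end{proof}

The next lemma is the reason for these prices. The parameter $s$ stands for the seller value lost in one sale. The proof is in Appendix~\ref{app:rule}.

\begin{lemma}\label{lem:rule}
Consider a level with buyers $U$, rank $d$ and price $t$, and put $\kappa=e(U,t)/d$. For every $\mu\in\{1,\dots,d\}$ and $s\in[0,t]$, there is a selling rule $\sigma$ for $\mu$ sellers with
\begin{equation}\label{eq:target}
W(\sigma)-sN(\sigma)\ge\frac\mu2\,(t+\kappa-s).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:lottery}
For every level and every $\mu\in\{1,\dots,d\}$, there is a lottery over at most two selling rules that satisfies \eqref{eq:target} in expectation for all $s\in[0,t]$ simultaneously.
\end{lemma}

\begin{proof}
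Let $f_\sigma(s)$ be the left side of \eqref{eq:target} minus the right side. It is affine in $s$, with slope $\mu/2-N(\sigma)$. Let $I^+$ be the set of $s\in[0,t]$ at which $f_\sigma(s)\ge0$ for some rule of non-negative slope. Define $I^-$ in the same way for non-positive slopes. Both sets are closed, since there are finitely many rules. They cover $[0,t]$ by Lemma~\ref{lem:rule}.

If $0\in I^+$ or $t\in I^-$, a single rule works on the whole interval. Otherwise $0\in I^-$ and $t\in I^+$, so by connectedness the two sets share a point. Mix the two corresponding rules so that the expected slope is zero. The resulting function is constant, and it is non-negative at the shared point.
\end{proof}

\subsection*{Properties of Our Mechanism}

\begin{theorem}\label{thm:oneshot}
Suppose that the buyers' values are independent, with known distributions and finite means, that $k$ is known, and that the sellers arrive before the buyers. Algorithm~\ref{alg:oneshot} makes at most one offer to each agent. It is DSBB, DSIC and IR for every outcome of its coins. For every $\vv_S\in\mathbb R_{\ge0}^S$ and every adaptive adversary ordering the sellers and then the buyers,
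\[
\E[\ALG]\ge\tfrac12\,\E_{\vv_B}[\OPT(\vv_S,\vv_B)] .
\]
\end{theorem}

\begin{proof}
Each trade takes place at the price of its level, which both parties have accepted. This gives DSBB and IR. An agent's offer does not depend on her report, and her report matters only through her answer. A buyer who accepts gains $v_i-t$. A seller who accepts gains either $t-v_j$ or nothing. Refusing gains nothing. So truthful answers are optimal.

For the welfare bound, fix the order of the sellers. It is chosen before any coin is tossed or any buyer's value is seen. If $m<R$ at the end, then every uncommitted seller refused a price of at least $p_{m+1}$. So the filling is regular.

Consider a level with $m_a\ge1$. Put $\kappa_a=e(U_a,t_a)/d_a$ and $s=v(C_a)/m_a\in[0,t_a]$. Given the rule $\sigma$, the set of used positions is independent of the shift, and each position holds a uniformly random seller of $C_a$. The sellers who sell therefore have expected total value $sN(\sigma)$. Given all coins, the served buyers have expected total value at least $W(\sigma)$. By Lemma~\ref{lem:lottery}, the agents in $U_a\cup C_a$ contribute expected welfare at least
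\begin{equation}\label{eq:level}
v(C_a)+\frac{m_a}{2}(t_a+\kappa_a-s)=\frac12\bigl(v(C_a)+m_at_a+m_a\kappa_a\bigr).
\end{equation}
The right side is zero for a level without sellers. Since $\kappa_a\le t_a$ by Lemma~\ref{lem:ladder}, inequality \eqref{eq:refuse} gives $v(S\setminus C)\ge\sum_a\kappa_a(d_a-m_a)$. Hence
\[
2\,\E[\ALG]\ge v(S)+v(S\setminus C)+\sum_am_a(t_a+\kappa_a)\ge v(S)+\sum_a(t_am_a+\kappa_ad_a).
\]
By \eqref{eq:opt}, this is at least $\E_{\vv_B}[\OPT]$.
\end{proof}

\begin{theorem}\label{thm:derand}
In the setting of Theorem~\ref{thm:oneshot}, suppose that $\vv_S$ has a known joint distribution with finite means and is independent of $\vv_B$. Suppose also that the sellers' order is fixed independently of all values. Then there is a deterministic DSBB, DSIC and IR mechanism that makes at most one offer to each agent and is $\frac12$-competitive when an adaptive adversary orders the buyers.
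\end{theorem}

\begin{proof}
Run the seller phase of Algorithm~\ref{alg:oneshot}. If the observed answers have probability zero, make no trades. Otherwise let $\hat v_j$ be the conditional mean of $v_j$ given all answers. For a level with $m_a\ge1$, use the rule $\sigma$ of Lemma~\ref{lem:rule} with $s=\hat v(C_a)/m_a\in[0,t_a]$. Choose the cyclic shift that minimizes $\sum_{j\in C_a}\hat v_j\Pr[j\text{ sells}]$. The minimum is at most the average over all shifts, which is $sN(\sigma)$.

Given the answers, the set of sellers who sell depends only on $\vv_B$. So the conditional expected welfare of the level is at least \eqref{eq:level} with $\hat v$ in place of $v$. We conclude as before, using the conditional expectations of \eqref{eq:refuse} and \eqref{eq:opt}. The incentive argument is unchanged, because reports still matter only through answers.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

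When the sellers come first and the buyers have independent values with known distributions, online matroid double auctions have the same optimal ratio as the single-item prophet problem. Strong budget balance does not lower this ratio. For randomized mechanisms and adaptive adversaries, neither does ignorance of the sellers' values.

We do not know whether the properties of Theorems~\ref{thm:clock} and~\ref{thm:oneshot} can be combined, giving ratio $1/2$ against an almighty adversary without a seller prior. Our analysis also leaves open how far a DSBB mechanism can exceed $1/2$ when the buyers arrive in random order.

\appendix
\section{Appendix: Selling Rules at a Prescribed Price}\label{app:rule}

We prove Lemma~\ref{lem:rule}. Fix a level with buyers $U$, rank $d$, price $t$ and vectors $x,y$, and fix $s\in[0,t]$. Write $e_i=e_i(t)=ty_i$. For $\theta\ge0$ define
\[
g_i(\theta)=\max_{Z\in\{\emptyset,\,(t,\infty),\,[t,\infty)\}}\E\bigl[(v_i-s-\theta)\one_{v_i\in Z}\bigr],\qquad g(X,\theta)=\sum_{i\in X}g_i(\theta).
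\]
Each $g_i$ is non-negative, continuous and non-increasing. For the two nonempty choices of $Z$, the expectation equals $e_i+(t-s-\theta)\Pr[v_i\in Z]$. Since $x_i$ lies between the two probabilities,
\begin{equation}\label{eq:g}
g_i(\theta)\ge e_i+(t-s-\theta)x_i .
\end{equation}

\subsection*{The Cells}

We cut each layer $[G,G']$ into cells by applying the decomposition of \cite{KP26,ABHM26} to the functions $g_i$. The resulting thresholds $\theta_b$ determine the rule, but they are not prices: every sale is still made at $t$.

Start with $H_0=G$. Given a flat $H_{b-1}\subsetneq G'$, let $\theta_b$ be the least $\theta\ge0$ such that
\begin{equation}\label{eq:cellfit}
g(X,\theta)\le\theta\cdot r(X|H_{b-1})\qquad\text{for all }X\subseteq G'\setminus H_{b-1}.
\end{equation}
It exists because nonempty sets $X$ have positive rank over the flat $H_{b-1}$. At $\theta_b$, some nonempty set attains equality. This follows from continuity if $\theta_b>0$, and from $g\ge0$ if $\theta_b=0$.

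Let $K_b$ be an inclusion-maximal set that attains equality, and put $H_b=H_{b-1}\cup K_b$ and $r_b=r(K_b|H_{b-1})$. An element spanned by $H_b$ lies in the flat $G'$, and adding it to $K_b$ preserves equality. So $H_b$ is a flat. Subtracting the equality for $K_b$ from \eqref{eq:cellfit} for $K_b\cup X$ shows that $\theta_{b+1}\le\theta_b$ within the layer. The equality and \eqref{eq:g} give
\begin{equation}\label{eq:cell}
\theta_br_b=g(K_b,\theta_b)\ge e(K_b)+(t-s-\theta_b)\,x(K_b).
\end{equation}

\begin{lemma}\label{lem:sum}
Summed over all cells of all layers of the level, $\sum_b\theta_br_b\ge\frac12\bigl(e(U)+(t-s)d\bigr)$.
\end{lemma}

\begin{proof}
Put $\gamma=s/2$. For each cell, let $\delta_b=\theta_b-(t-\gamma)$ and
\[
\Gamma_b=2\theta_br_b-e(K_b)-(t-s)r_b-\gamma\bigl(r_b-x(K_b)\bigr)=(\theta_b+\delta_b)r_b-e(K_b)+\gamma\,x(K_b).
\]
We show that the $\Gamma_b$ have a non-negative sum in each layer. Adding over the layers then gives
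\[
2\sum_b\theta_br_b\ge e(U)+(t-s)d+\gamma\bigl(d-x(U)\bigr),
\]
and the last term is non-negative by Lemma~\ref{lem:ladder}.

\emph{Two bounds for one cell.} Inequality \eqref{eq:cell} can be written as
\begin{equation}\label{eq:cell2}
\theta_br_b-e(K_b)+(\gamma+\delta_b)\,x(K_b)\ge0 .
\end{equation}
This gives the first bound,
\begin{equation}\label{eq:xbound}
\Gamma_b\ge\delta_b\bigl(r_b-x(K_b)\bigr).
\end{equation}
If $\gamma+\delta_b>0$, we can instead use \eqref{eq:cell2} to eliminate $x(K_b)$. With $\theta_b=t-\gamma+\delta_b$ we obtain
\[
\Gamma_b\ge\delta_br_b+\frac{\delta_b}{\gamma+\delta_b}\bigl(\theta_br_b-e(K_b)\bigr)=\frac{\delta_b}{\gamma+\delta_b}\bigl(tr_b-e(K_b)\bigr)+\frac{2\delta_b^2r_b}{\gamma+\delta_b}.
\]
Dropping the last term gives the second bound,
\begin{equation}\label{eq:ybound}
\Gamma_b\ge\frac{t\,\delta_b}{\gamma+\delta_b}\bigl(r_b-y(K_b)\bigr)\qquad\text{if }\gamma+\delta_b>0 .
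\end{equation}
Both bounds have the form $\Gamma_b\ge\omega_b\,(r_b-z(K_b))$, with $z=x$ in \eqref{eq:xbound} and $z=y$ in \eqref{eq:ybound}. In both, the weight $\omega_b$ has the sign of $\delta_b$ and is a non-decreasing function of $\delta_b$.

\emph{Summing over a layer.} The $\delta_b$ are non-increasing within a layer. So the cells with $\delta_b>0$ form a prefix, and those with $\delta_b<0$ form a suffix. Cells with $\delta_b=0$ have $\Gamma_b\ge0$ by \eqref{eq:xbound}. By Lemma~\ref{lem:ladder}, one of $x$ and $y$ fits the layer and the other spans it.

On the prefix, use the bound for the vector $z$ that fits. Both bounds are valid there. The weights are positive and non-increasing, and all prefix sums of $r_b-z(K_b)$ are non-negative. Summation by parts shows that the prefix has a non-negative total.

On the suffix, use the bound for the vector $z$ that spans. The weights are negative and non-increasing, and all suffix sums $Y_b=\sum_{b'\ge b}(r_{b'}-z(K_{b'}))$ are non-positive. If $h$ is the first cell of the suffix, then
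\[
\sum_{b\ge h}\Gamma_b\ge\omega_hY_h+\sum_{b>h}(\omega_b-\omega_{b-1})Y_b\ge0 .
\]

It remains to check that \eqref{eq:ybound} is valid on a nonempty suffix when $y$ spans. Let $w$ be the last cell of the layer, so that $\delta_w<0$ and $\theta_w<t$. Since $y$ spans, $e(K_w)\ge tr_w>\theta_wr_w$. Then \eqref{eq:cell2} forces $\gamma+\delta_w>0$. By monotonicity, $\gamma+\delta_b>0$ throughout the layer.
\end{proof}

\subsection*{The Rule}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
The cells of all layers together form a chain of flats through the level. For $i\in K_b$, let $Z_i$ attain the maximum in $g_i(\theta_b)$. Hand out the $\mu$ units of quota to the cells in non-increasing order of $\theta_b$, giving cell $b$ at most $r_b$ units. The $\mu$ largest of $d$ numbers have at least a $\mu/d$ share of their sum. So Lemma~\ref{lem:sum} yields
\[
\sum_b\theta_bc_b\ge\frac\mu d\sum_b\theta_br_b\ge\frac\mu2\,(\kappa+t-s).
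\]
Fix an adaptive adversary, and let $A$ be the final set of buyers served in cell $b$. It suffices to show that $\E[\sum_{i\in A}(v_i-s)]\ge\theta_bc_b$. We split this sum into the base value $\theta_b|A|$ and the surplus $\sum_{i\in A}(v_i-s-\theta_b)$.

\emph{Surplus.} Whether buyer $i$ is available on arrival is determined before her value is seen, so it is independent of $v_i$. The expected surplus therefore equals
\[
\sum_{i\in K_b}g_i(\theta_b)\,\Pr[i\text{ is available on arrival}].
\]
Let $\overline A$ be the span of $A$ in the minor of the cell. If $|A|<c_b$ and $i\notin\overline A$, then $i$ was available. Since $g_i\ge0$, the expected surplus is at least $\E[\one_{|A|<c_b}\,g(K_b\setminus\overline A,\theta_b)]$.

\emph{Combining base value and surplus.} By \eqref{eq:cellfit} and the equality in \eqref{eq:cell}, we have $g(K_b\setminus\overline A,\theta_b)\ge\theta_b(r_b-|A|)$. Hence
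\[
\E\Bigl[\sum_{i\in A}(v_i-s)\Bigr]\ge\theta_b\,\E\bigl[|A|+\one_{|A|<c_b}(r_b-|A|)\bigr]\ge\theta_bc_b ,
\]
because the bracket equals either $c_b$ or $r_b\ge c_b$. Summing over the cells and taking the infimum over adversaries proves \eqref{eq:target}.
\end{proof}

\end{document}
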